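# On the Hardness of Designing Short Output Codes for Multiclass Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

An output code reduces a problem with $k$ classes to $l$ binary problems. Crammer and Singer asked how to design the code together with its binary classifiers. We show that for linear classifiers, in the worst case, efficient design barely improves on the all-pairs code, which has $k(k-1)/2$ columns.

Consider linearly separable samples that some code with $O(\log k)$ halfspaces classifies without error. For every fixed $\delta>0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm finds $k^{2-\delta}$ halfspaces that classify even a $\delta$ fraction of every such sample correctly. This holds for arbitrary decoders, and also for polynomial threshold functions of any fixed degree. With accuracy $1/2+\delta$ in place of $\delta$, it holds even if all binary problems of the short code are linearly separable, provided that a small fraction of its entries may be zero. If 3SAT has no randomized $2^{O(\sqrt N)}$-time algorithm, the bound rises to $k^2/2^{O((\log\log k)^2)}$.

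We also construct hypothesis classes with exact polynomial-time error minimization for which, under inner-product decoding, distinguishing length $O(\log k)$ from length $k^{1/2-\delta}$ is NP-hard under randomized reductions.

## 1 Introduction

Classification tasks with many labels are often solved with learning algorithms built for two. A standard method is the output coding of Dietterich and Bakiri [11]. Each of the $k$ classes receives a word of length $l$, one binary classifier is trained for each position, and a decoder turns the $l$ predictions into a label. The length counts the classifiers that must be trained and stored, and it is at least $\log_2k$. At the other extreme, the all-pairs code [16] uses $k(k-1)/2$ classifiers and works whenever every two classes can be separated.

A short code chosen without looking at the data tends to induce difficult binary problems. Daniely, Sabato and Shalev-Shwartz [8] proved this for words assigned at random to sufficiently many balanced classes. Crammer and Singer [7] had proposed fitting the code to the data instead. They showed that finding the best discrete code for *given* classifiers is NP-hard, and their continuous relaxation led to the multiclass support vector machine. They left open how to interleave the design of the code with the learning of the classifiers. Their hardness result for this joint problem concerns one column and a specially built learner that does not minimize the error.

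Several joint design methods have since been proposed (for instance [23, 24]). ShareBoost [26] provably finds short continuous codes when a good code of small norm exists and its greedy step can be solved, as with an explicit list of features. To our knowledge, it has remained open whether a short code over halfspaces can be found whenever one exists.

In this paper we answer this question negatively, with a nearly extremal gap. In Sec. 3 we show that, when a code with linearly separable columns and large distance exists, a polylogarithmic factor can be saved over all-pairs. In Sec. 4 we prove our main result: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no factor $k^\delta$ can be saved, even when $O(\log k)$ columns suffice. The designer may use polynomial kernels of any fixed degree and any decoder, including trees and directed acyclic graphs. The hard samples are separated by a multiclass support vector machine, so they are easy to learn. Only the short code is hard to find.

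In Sec. 5 we sharpen the bound under a stronger complexity assumption and derive a consequence for binary classification. In Sec. 6 we show, for specially constructed classes and inner-product decoding, that a polynomial gap remains even when the binary learner is exact and efficient.

The closest earlier hardness results concern two classes. Alekhnovich et al. [1] allow polynomially many halfspaces but fix the decoder to be a disjunction. Khot and Saket [18] allow any decoder but only constantly many halfspaces. Weak learning of a noisy halfspace is NP-hard with one halfspace [13, 14], and with one polynomial threshold function of fixed degree [5]. Deng and Qiao [9] prove NP-hardness of fitting many tasks with a prescribed number of classifiers. Cryptographic lower bounds such as [19] exclude all efficient hypotheses, so they cannot hold for separable samples like ours.

We borrow the linear encoding of Label Cover from [3]. The idea of hiding a small signal under sparse noise and noise along constraints comes from the tests in [18, 10, 5]. Our analysis extracts from each polynomial a short list of linear functionals. Label Cover with polylogarithmically small value then makes each functional useful on very few classes, and a union bound replaces the usual analysis of the test.

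## 2 Codes and decoders

A sample $S$ is a finite list of examples $(x,y)$, where $y$ is one of $k$ classes. Until Sec. 6, $x\in\mathbb Z^d$. The sample is *linearly separable* if there are vectors $W_r$, one for each class, such that $W_y\cdot x\ge W_r\cdot x+1$ for all examples and all $r\neq y$. This is the zero-loss condition of the multiclass support vector machine of [7].

A *threshold function of degree $D$* is a map $x\mapsto\operatorname{sign}P(x)$, where $P$ is a real polynomial of degree at most $D$ and $\operatorname{sign}0=+1$. For $D=1$ it is a halfspace. Given binary classifiers $\bar h=(h_1,\dots,h_l)$, a *decoder* is any map from $\{-1,+1\}^l$ to the classes. Its *accuracy* is the fraction of examples for which it maps $\bar h(x)$ to $y$.

A $k\times l$ matrix $M$ with rows $\bar M_r$ defines the inner-product decoder $\arg\max_r\bar M_r\cdot\bar h(x)$, with ties broken by index. For a matrix over $\{-1,+1\}$ this is Hamming decoding.

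Following Allwein, Schapire and Singer [2], we also consider matrices over $\{-1,0,+1\}$, where a zero removes a class from a binary problem. The *distance* of such a matrix is the minimum, over pairs of rows, of the number of columns in which the two rows have opposite nonzero entries. Column $t$ is *separable* if some halfspace $h_t$ satisfies $h_t(x)=M_{y,t}$ on all examples with $M_{y,t}\ne0$. A *separable code* has positive distance and only separable columns.

Once a separable code is known, linear programming finds its classifiers. Every example is then labeled correctly by choosing the unique row whose nonzero entries all agree with $\bar h(x)$. On a linearly separable sample the all-pairs code is separable, since $W_r-W_s$ separates class $r$ from class $s$.

Throughout, our NP-hardness results use randomized polynomial-time reductions that succeed with probability at least $0.9$.

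## 3 Finding a code shorter than all-pairs

Suppose that $S$ has a separable code whose distance is at least one fifth of its length. Divide the classes into $O(k/\log k)$ batches of size at most $b=\lceil\log_2k\rceil$. For each pair of batches, enumerate the at most $3^{2b}=k^{O(1)}$ columns supported on their union, and keep the separable ones.

The columns that we keep include the restrictions of all columns of the unknown code. By averaging, for any collection of class pairs within the union, one of these columns gives opposite signs to at least a fifth of the pairs. Greedy selection therefore handles all pairs in the union with $O(\log b)$ columns. Collecting these columns over all pairs of batches gives the following theorem.

**Theorem 1** *If a sample has a separable code whose distance is at least one fifth of its length, then a separable code of length $O(k^2\log\log k/\log^2k)$ can be found in polynomial time.*

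## 4 Finding a short code

We now show that the exponent in Theorem 1 cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 2** *Fix integers $L\ge2$ and $D\ge1$, and constants $\delta>0$ and $0<\eta\le1/10$. The following problem is NP-hard under randomized reductions.*

`Input:` *A linearly separable $k$-class sample in dimension $d\le k^\delta$, whose size and coordinates are bounded by $k^{O(1)}$.*

`Question:` *Which of the following two cases holds?*

*(a) There are a matrix $M$ over $\{-1,+1\}$, of length $l_0=O(\log k)$ and distance at least $l_0/3$, and halfspaces $\bar h$ such that, on every example, $\bar h(x)$ differs from $\bar M_y$ in at most $\eta l_0$ positions. In particular, Hamming decoding makes no error. If $L=2$, then moreover replacing at most an $\eta$ fraction of each row by zeros gives a separable code of distance at least $l_0/5$.*

*(b) Any collection of at most $k^{2-\delta}$ threshold functions of degree $D$, with any decoder, has accuracy at most $1/L+\eta$.*

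The best decoder for given classifiers can be computed from the sample, so the theorem also excludes efficient search algorithms. Large $L$ and small $\eta$ make the accuracy in (b) arbitrarily small. The case $L=2$ shows that the shortest separable code is NP-hard to approximate within $k^{2-\delta}$ for every $\delta>0$, whereas all-pairs approximates it within $k^2$. In that case the whole difficulty lies in choosing the matrix.

The proof occupies the rest of this section. Examples come in groups of $L$ that have different labels and share a large noise vector. A classifier can tell the members of a group apart only by cancelling the noise. A satisfying assignment cancels it in most groups, and without one every classifier cancels it in very few.

### 4.1 Label Cover

An instance of Label Cover is a bipartite graph $(U,V,E)$ without isolated vertices, with a finite label set at each vertex. Each edge $e=(u,v)$ carries a map $\pi_e$ from the labels of $u$ to the labels of $v$. A labeling satisfies $e$ if $\pi_e$ maps the label of $u$ to that of $v$. The *value* is the largest fraction of edges satisfied by a labeling.

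Let $J$ be the set of pairs (vertex, label). Consider the following equations in unknowns $w_0$ and $(w_j)_{j\in J}$:

$$
\sum_b w_{v,b}=w_0\quad(v\in V),\qquad
w_{v,b}=\sum_{a:\pi_e(a)=b}w_{u,a}\quad(e=(u,v)\in E,\ b\text{ a label of }v).\tag{1}
$$

Each equation has the form $w\cdot f=0$ for a vector $f$ over $\{-1,0,1\}$, which we call a *check vector*. The indicator of a labeling that satisfies every edge, together with $w_0=1$, solves Eq. (1).

The instance has *size at most $n$* if $|J|$ and the number of equations are both at most $n$. We use two known results.

* **(LC1)** It is NP-hard to distinguish instances of size $n$ and value $1$ from those of value at most $(\ln n)^{-4}$ [12].
* **(LC2)** A 3CNF formula with $N$ variables can be converted, in time $2^{O(\log^2N)}$, into an instance whose value is $1$ if the formula is satisfiable and at most $N^{-2}$ otherwise. This is the PCP theorem [4] followed by $O(\log N)$ parallel repetitions [25].

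Give $j\in J$ the weight $\mu(j)=\deg/(2|E|)$, where $\deg$ is the degree of its vertex. Every labeling, viewed as a subset of $J$, has weight one. Put $\varepsilon=1/(4n^2)$.

**Lemma 3** *Suppose that the value is at most $g^{-2}$. If $|w_0|=1$ and $|w\cdot f|\le\varepsilon$ for every check vector $f$, then the set $J_w=\{j\in J:|w_j|>\varepsilon\}$ has weight at least $g$.*

**Proof:** Fix an edge $e=(u,v)$. By the first equation in (1), some label $b$ has $|w_{v,b}|\ge3/(4n)$. By the second, some $a\in\pi_e^{-1}(b)$ has $|w_{u,a}|\ge1/(2n^2)$. Thus both $(u,a)$ and $(v,b)$ lie in $J_w$.

Let $s_u$ be the number of labels of vertex $u$ in $J_w$, and choose one of them uniformly and independently at every vertex. The edge $e$ is satisfied with probability at least $1/(s_us_v)$. By the arithmetic-geometric mean inequality and convexity, the value is at least

$$
\mathbf E_e\left[\left(\frac{s_u+s_v}{2}\right)^{-2}\right]\ge\left(\mathbf E_e\,\frac{s_u+s_v}{2}\right)^{-2}=\mu(J_w)^{-2}.\qquad\blacksquare
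$$

### 4.2 The sample

We keep the number of classes as a free parameter for use in Sec. 5. Assume that $n$ is sufficiently large in terms of the fixed constants. Let $p\ge n$ be a prime, let $k=Lp$, and assume $\ln k\le\sqrt n$. Set

$$
\theta=\frac{\eta}{2L},\qquad g=\frac{2\ln k}{\theta},\qquad l_0=\left\lceil\frac{6\ln k}{\theta}\right\rceil\le n .
$$

**Classes and blocks.** The classes are the elements of $\{0,\dots,L-1\}\times\mathbb Z_p$. For $a,b\in\mathbb Z_p$, the set $\{(i,a+bi):0\le i<L\}$ is a *block*. There are $p^2$ blocks, and two classes lie in at most one common block. Within a block, $r^+$ denotes the class that follows $r$ in the cyclic order of $i$.

**Coordinates.** An instance $x$ consists of a *score part* and $l_0$ *copies*. Copy $t$ has coordinates $(t,0)$ and $(t,j)$ for $j\in J$.

For the score part, choose a prime $z\in[n,2n]$ and use $d_0=z^2$ coordinates, indexed by $\mathbb F_z^2$. Assign to each class $r$ the graph $Z_r$ of a different polynomial over $\mathbb F_z$ of degree less than $\lceil\ln k\rceil$. There are at least $k$ such polynomials. Each graph has $z$ points, and two graphs share fewer than $\sqrt n$ points. Hence, as in [17],

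$$
\text{no set } Z_r \text{ is covered by } 2L \text{ of the other sets.}\tag{2}
$$

The total dimension satisfies $n^2\le d\le6n^2$. We write $e_i$, $e_{t,0}$ and $e_{t,j}$ for the unit vectors.

**Random choices.** Draw $M$ uniformly from $\{-1,+1\}^{k\times l_0}$. For every class $r$ and copy $t$, draw a *test* $F_{r,t}\subseteq J$ that contains each $j$ with probability $\theta\mu(j)$. All choices are independent.

**Signal.** For every block $A$ and every $r\in A$, fix a coordinate $i_r\in Z_r$ that lies in no other set of the block. This is possible by (2). We suppress the dependence of $i_r$ on $A$. The signal of class $y\in A$ is

$$
\sigma_y=e_{i_y}+\sum_{t}M_{y,t}\,e_{t,0}.
$$

Let $\Sigma$ consist of all unit vectors of the score part and all vectors $e_{t,0}$. We call these the *signal directions*.

**Noise.** Let $Z_A=\bigcup_{r\in A}Z_r$ and $K=3(d_0+1)(L+1)$. The set $N_A$ of *noise directions* of $A$ consists of the nonzero vectors in the following list:

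1. $\sum_{r\in A}e_{i_r}$;
2. $e_i-\sum_{r\in A:\,i\in Z_r}e_{i_r}$, for each $i\in Z_A$;
3. $-Ke_i$, for each score coordinate $i\notin Z_A$;
4. each check vector, placed in each copy;
5. $M_{r^+,t}\,e_{t,j}$, for each $r\in A$, each copy $t$ and each $j\in F_{r,t}$.

Vectors of the first two types have at most $L+1$ nonzero entries, all equal to $\pm1$. Thus all blocks together use only $n^{O(L)}$ distinct directions. Fix an integer $\Lambda=n^{O(LD)}$ with

$$
\Lambda\ge\Big(1+|\Sigma|+\Big|\bigcup_AN_A\Big|\Big)^D,
$$

and put $B=\Lambda^2k^{4D}$ and $R=B/\varepsilon$.

**Examples.** To generate a random *group* of block $A$, draw independent coefficients $\lambda_f$, for $f\in N_A$, uniformly from $\{R+1,\dots,2R\}$. The group consists of the $L$ examples

$$
\Big(\sum_{f\in N_A}\lambda_ff+\sigma_y,\ y\Big),\qquad y\in A.\tag{3}
$$

The sample $S$ contains $m_0$ independent groups of every block, where $m_0=k^{O(1)}$ is specified in Sec. 4.4. The construction takes time $k^{O(1)}$, and all coordinates are integers bounded by $k^{O(1)}$.

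**Lemma 4** *The sample $S$ is linearly separable.*

**Proof:** Let $W_r$ be the indicator of $Z_r$, and consider an example of class $y$ in block $A$. The direction of type 1 contributes the same positive amount to the score of every class in $A$. The other noise directions contribute nothing to these scores. The signal adds one to the score of $y$ and zero to the others in $A$. Hence the score of $y$ is at least one, and it exceeds the other scores in $A$ by one.

If $r\notin A$, then by (2) the set $Z_r$ has a coordinate outside $Z_A$. All such coordinates of the example are at most $-KR$. The coordinates inside $Z_A$ have total absolute value at most $2R(d_0+1)(L+1)+1<KR$. Thus the score of $r$ is negative. ∎

### 4.3 Instances of value one

**Lemma 5** *If the value is one, then case (a) of Theorem 2 holds with probability at least $1-2/k$.*

**Proof:** Fix a satisfying labeling $J^*\subseteq J$. Say that class $r$ is *spoiled* at $t$ if $F_{r,t}$ meets $J^*$. Since $\mu(J^*)=1$, this happens with probability at most $\theta$, independently for different $t$.

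By the Chernoff bound, a given class is spoiled at more than $2\theta l_0$ positions with probability at most $e^{-\theta l_0/3}\le k^{-2}$. Two given rows of $M$ differ in fewer than $l_0/3$ positions with probability at most $e^{-l_0/18}\le k^{-3}$. With probability at least $1-2/k$ none of these events occurs, and we assume so.

Define

$$
h_t(x)=\operatorname{sign}\Big(x_{t,0}+\sum_{j\in J^*}x_{t,j}\Big).
$$

The linear form vanishes on directions of types 1 to 4, and its value on $\sigma_y$ is $M_{y,t}$. If no class of $A$ is spoiled at $t$, it also vanishes on the directions of type 5. Therefore $\bar h(x)$ differs from $\bar M_y$ in at most $2\theta Ll_0=\eta l_0$ positions. This is less than half the distance of $M$.

Now let $L=2$, and replace $M_{r,t}$ by zero whenever $r$ is spoiled at $t$. The distance remains at least $l_0/3-\eta l_0\ge l_0/5$. Suppose that $y$ is not spoiled at $t$, and let $A=\{y,r\}$. Any direction of type 5 on which the form is nonzero comes from $F_{r,t}$. Its sign is $M_{r^+,t}=M_{y,t}$ and its coefficient is positive. The noise therefore has the same sign as the signal, and $h_t(x)=M_{y,t}$. So every column is separable. ∎

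### 4.4 Instances of small value

Assume now that the value is at most $g^{-2}$. The arguments of this subsection hold for every sign matrix $M$.

A test misses a fixed set of weight at least $g$ with probability at most $e^{-\theta g}=k^{-2}$. We take a union bound over copies, subsets of $J$ and sets of $n$ classes. Except with probability $l_02^nk^nk^{-2n}\le1/k$, the tests satisfy the following property, which we assume from now on:

$$
\text{for all } t \text{ and all } J'\subseteq J \text{ with } \mu(J')\ge g,\quad
\big|\{r:F_{r,t}\cap J'=\emptyset\}\big|<n.\tag{4}
$$

For $w\in\mathbb R^d$ let $\rho(w)=\max_{e\in\Sigma}|w\cdot e|$. We say that $w$ is *aligned* with block $A$ if $\rho(w)>0$ and

$$
|w\cdot f|\le\varepsilon\rho(w)\quad\text{for all } f\in N_A .
$$

**Lemma 6** *Every vector is aligned with at most $n^2$ blocks.*

**Proof:** Let $w$ be aligned with a block $A$, and scale it so that $\rho(w)=1$.

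Suppose first that $|w_{t,0}|=1$ for some $t$. By the directions of type 4 and Lemma 3, the set $J'=\{j\in J:|w_{t,j}|>\varepsilon\}$ has weight at least $g$. By the directions of type 5, every class $r$ in a block aligned with $w$ satisfies $F_{r,t}\cap J'=\emptyset$. By (4) there are fewer than $n$ such classes. Two classes determine at most one block, so there are at most $n^2$ aligned blocks.

Otherwise $|w_i|=1$ for some score coordinate $i$. Write $c_r=w_{i_r}$ for $r\in A$. The directions of types 1 to 3 give

$$
\Big|\sum_{r\in A}c_r\Big|\le\varepsilon,\qquad
\Big|w_i-\sum_{r\in A:\,i\in Z_r}c_r\Big|\le\varepsilon\quad\text{for every score coordinate } i.\tag{5}
$$

By the second inequality, some $|c_r|$ is at least $(1-\varepsilon)/L$. By the first, another is at least $((1-\varepsilon)/L-\varepsilon)/(L-1)$. For large $n$ both exceed $2\varepsilon$.

Suppose that $w$ is also aligned with $A'\ne A$. One of these two classes, say $r$, is not in $A'$. By (2), some $i\in Z_r$ lies in no other set $Z_s$ with $s\in A\cup A'$. Eq. (5) for $A$ gives $|w_i|>\varepsilon$, while Eq. (5) for $A'$ gives $|w_i|\le\varepsilon$. Hence $A$ is the only aligned block. ∎

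We next pass from linear functionals to polynomials. For a polynomial $P$ of degree at most $D$, let $\mathcal W(P)$ be the set of gradients

$$
\nabla(\partial_{v_1}\cdots\partial_{v_i}P)(0),\qquad 0\le i<D,\quad v_1,\dots,v_i\in\Sigma\cup\bigcup_AN_A,
$$

where $\partial_v$ is the directional derivative. This set has at most $\Lambda$ members, and it does not depend on a block. We say that $P$ *splits* a group if $\operatorname{sign}P$ is not constant on it.

We use the inequality of Carbery and Wright [6]. If $q\ne0$ has degree at most $D$ and $\xi$ is uniform on a convex body, then

$$
\Pr\big[|q(\xi)|\le\tau\|q\|_2\big]\le C_0D\,\tau^{1/D}\quad\text{for all }\tau>0,
$$

where $\|q\|_2^2=\mathbf E\,q(\xi)^2$ and $C_0$ is an absolute constant.

**Lemma 7** *If no member of $\mathcal W(P)$ is aligned with $A$, then $P$ splits a random group of $A$ with probability at most $k^{-3}$.*

**Proof:** Let $\alpha$ and $\beta$ range over multi-indices on $N_A$ and $\Sigma$ with $|\alpha|+|\beta|\le D$. There are at most $\Lambda$ such pairs. Put $P_{\alpha,\beta}=(\partial^\alpha\partial^\beta P)(0)$. Taylor's formula reads

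$$
P\Big(\sum_{f\in N_A}\lambda_ff+\sum_{e\in\Sigma}s_ee\Big)=\sum_{\alpha,\beta}\frac{P_{\alpha,\beta}}{\alpha!\,\beta!}\lambda^\alpha s^\beta .\tag{6}
$$

Define

$$
\Gamma=\max_{\alpha,\beta}\,|P_{\alpha,\beta}|\,R^{|\alpha|}B^{|\beta|}.
$$

If $\Gamma=0$, then $P$ vanishes on every group of $A$ and splits none. Assume $\Gamma>0$.

Suppose that the maximum is attained at a pair with $\beta\ne0$. Remove one occurrence of a direction $e$ from $\beta$ to obtain $\beta'$, and let $w=\nabla(\partial^\alpha\partial^{\beta'}P)(0)\in\mathcal W(P)$. Then $w\cdot e=P_{\alpha,\beta}\neq0$. For $f\in N_A$, the number $w\cdot f$ is a derivative with one more noise direction and one fewer signal direction. Maximality gives $|w\cdot f|R\le|w\cdot e|B$. Since $B/R=\varepsilon$, the vector $w$ is aligned with $A$, contrary to the assumption.

So the maximum is attained with $\beta=0$. Generate the coefficients of the group as $\lambda_f=\lceil R\xi_f\rceil$, with $\xi$ uniform on $[1,2]^{N_A}$, and let

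$$
q(\xi)=P\Big(R\sum_f\xi_ff\Big).
$$

Some coefficient of $q$ has absolute value at least $\Gamma/D!$. Expand $q$ in products of orthonormal Legendre polynomials on $[1,2]$. There are at most $\Lambda$ products of total degree at most $D$. Each involves at most $D$ variables, so its monomial coefficients are bounded in terms of $D$ alone. Every coefficient of $q$ is therefore $O_D(\Lambda\|q\|_2)$, and

$$
\Gamma=O_D(\Lambda\|q\|_2).
$$

Now evaluate Eq. (6) at a member $x$ of the group, where $|s_e|\le1$ and $\lambda_f\le2R$. Each term with $\beta\ne0$ has absolute value at most $2^D\Gamma/B$. Rounding $R\xi$ to $\lambda$ changes each term with $\beta=0$ by at most $D2^D\Gamma/R$. Hence every member of the group satisfies

$$
|P(x)-q(\xi)|=O_D(\Lambda\Gamma/B)=O_D(k^{-4D})\,\|q\|_2 .
$$

The group can be split only if $|q(\xi)|$ obeys the same bound. By the Carbery–Wright inequality this has probability $O_D(k^{-4})\le k^{-3}$. ∎

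It remains to pass to the finite sample. Fix a block. The event that $P$ splits a group is a Boolean combination of $L$ inequalities, each linear in the coefficients of $P$. As $P$ varies, these events form a family of VC dimension $O_L((d+1)^D)=k^{O(1)}$. By uniform convergence [27], we can choose $m_0=k^{O(1)}$ so that the following holds with probability at least $1-1/k$. For all blocks and all $P$, the fraction of sampled groups that $P$ splits exceeds the probability of a split by at most $k^{-3}$.

Take any polynomials $P_1,\dots,P_l$ of degree at most $D$. By Lemma 6, at most $l\Lambda n^2$ blocks are aligned with a member of some $\mathcal W(P_t)$. By Lemma 7, in every other block at most a $2lk^{-3}$ fraction of the groups is split by some $P_t$. On a group that is not split, the decoder receives the same word for $L$ different labels and is right at most once. Since $p=k/L$, with probability at least $1-2/k$ the sample satisfies, for all $l$, all polynomials and all decoders,

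$$
\text{accuracy}\ \le\ \frac1L+\frac{l\Lambda n^2}{p^2}+\frac{2l}{k^3}\ \le\ \frac1L+\frac{l\,n^C}{k^2}.\tag{7}
$$

Here $C$ depends only on $L$ and $D$.

**Proof of Theorem 2:** Start from (LC1). Instances of bounded size can be solved directly, so assume that $n$ is large. Choose a prime $p\in[n^c,2n^c]$, where the constant $c\geq 1$ is large enough that $6n^2\le k^\delta$ and $n^C\le\eta k^\delta$. Then $\ln k\le\sqrt n$ and $g=O(\ln n)$, so $(\ln n)^{-4}\le g^{-2}$.

The sample is linearly separable by Lemma 4. If the value is one, Lemma 5 gives case (a). If the value is at most $(\ln n)^{-4}$, Eq. (7) gives case (b). ∎

## 5 Further consequences of the reduction

The loss $n^C$ in Eq. (7) does not grow with the number of classes. Taking $k$ much larger than $n$ brings the lower bound close to Theorem 1.

**Theorem 8** *Assume that 3SAT on $N$ variables has no bounded-error randomized algorithm with running time $2^{O(\sqrt N)}$. For $L$, $D$ and $\eta$ as in Theorem 2, there is a constant $C'$ such that no randomized polynomial-time algorithm distinguishes its cases (a) and (b) on linearly separable samples, even when $k^{2-\delta}$ in (b) is replaced by*

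$$
k^2\big/2^{C'(\log\log k)^2}.
$$

**Proof:** Apply (LC2), and let $n=2^{O(\log^2N)}$ be an upper bound on the size with $n\ge N^2$. Choose a prime $p\in[2^{\sqrt N},2^{\sqrt N+1}]$. For large $N$ we have $p\ge n$, $\ln k\le\sqrt n$ and $g=O(\sqrt N)\le N$. Thus Lemmas 4 and 5 and Eq. (7) apply.

Here $n^C/\eta=2^{O((\log\log k)^2)}$, which gives the stated length. The reduction followed by a polynomial-time distinguisher would decide satisfiability in time $k^{O(1)}=2^{O(\sqrt N)}$. ∎

The reduction also applies to two classes. The NP-hardness results of [13, 14, 5] exclude a constant advantage for a single threshold function. At the price of a randomized reduction, we exclude an inverse polynomial advantage for any function of polynomially many.

**Corollary 9** *Fix $D\ge1$, $c>0$ and $0<\eta\le1/10$. It is NP-hard under randomized reductions to distinguish the following cases for a binary sample in $\mathbb Z^d$.*

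*(a) Some halfspace errs on at most an $\eta$ fraction of the sample, and a majority vote of $O(\log d)$ halfspaces makes no error.*

*(b) Every function of at most $d^c$ threshold functions of degree $D$ has accuracy at most $1/2+d^{-c}$.*

**Proof:** Use (LC1) and $L=2$. Replace the random matrix by $M_{(i,a),t}=(-1)^i$, and give the examples of class $(i,a)$ the label $(-1)^i$.

If the value is one, the proof of Lemma 5 shows that every example is misclassified by at most $\eta l_0$ of the halfspaces $h_t$. Their majority is always right, and by averaging one of them has error at most $\eta$.

If the value is small, Eq. (7) still holds, because the two members of a group have opposite labels. Since $n^2\le d\le6n^2$, choosing $p$ to be about a sufficiently large fixed power of $n$ gives (b). ∎

## 6 Design with an exact binary learner

For halfspaces, separable binary problems are easy, but minimizing the error is not. One might hope that design becomes easy when error minimization is easy too. We show that it does not, which strengthens the single-column result of [7].

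An *exact learner* for a class $\mathcal H\subseteq\{-1,+1\}^N$ receives a description of $\mathcal H$ and any $w\in\mathbb Q^N$, and returns some $h\in\mathcal H$ that maximizes $w\cdot h$. Equivalently, it minimizes the error for labels $\operatorname{sign}w_x$ and weights $|w_x|$.

**Theorem 10** *Fix $0<\delta<1/2$. There is a family of hypothesis classes with a common polynomial-time exact learner for which the following problem is NP-hard under randomized reductions. Given a class $\mathcal H$ of the family and a $k$-class sample, distinguish these cases.*

*(a) There are a matrix $M$ over $\{-1,+1\}$, of length $l_0=O(\log k)$ and distance at least $l_0/4$, and classifiers $h_t\in\mathcal H$ with $\bar h(x)=\bar M_y$ on every example.*

*(b) Every real matrix with at most $k^{1/2-\delta}$ columns, used with classifiers from $\mathcal H$ and inner-product decoding, has accuracy less than $1/2$.*

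We encode satisfying assignments by a list-decodable code, as in [21], and add uninformative hypotheses that win on all other weight vectors. Such decoys also appear in oracle lower bounds, for instance in [22].

We need weighted list decoding of Reed–Solomon codes [15, 20] in the following form. Given nonnegative rational weights $\omega$ on $\mathbb F\times\mathbb F$, not all zero, one can list in polynomial time all polynomials $\phi$ over $\mathbb F$ of degree at most $n$ that satisfy

$$
\sum_{\alpha}\omega(\alpha,\phi(\alpha))\ge2\Big(n\sum_{\alpha,\gamma}\omega(\alpha,\gamma)^2\Big)^{1/2}.\tag{8}
$$

**Proof:** Let $\Psi$ be a formula with $n$ variables. Let $b$ be the least power of two with $b^{2\delta}\ge1200n$, and let $\mathbb F$ be the field with $b$ elements. The classes are the $k=b^2$ pairs $(\alpha,\beta)\in\mathbb F^2$. The sample consists of the points $1,\dots,N$, where $N=b^3$. Its labeling $y(\cdot)$ is chosen uniformly among those that give every class $b$ points. Put $q=16nb^2$.

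*The class.* Let $G$ consist of the rows of an $N\times N$ Hadamard matrix and their negations. A *decoy* is obtained by cutting $1,\dots,N$ into at most $2q$ intervals and following one member of $G$ on each. The set $\mathcal H_0$ of decoys has size at most $(2N^2)^{2q}$, and it does not depend on the labels.

Draw a random sign matrix $a$ with $k$ rows and $l_0=O(\log k)$ columns. With probability at least $0.99$, all inner products of distinct rows have absolute value at most $l_0/2$. Identify an assignment with the polynomial $\phi$ over $\mathbb F$ whose $n$ coefficients are its bits. For a point $x$ of class $r=(\alpha,\beta)$ define

$$
h_{\phi,t}(x)=a_{r,t}\,(-1)^{\operatorname{Tr}(\beta\phi(\alpha))},
$$

where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. The class $\mathcal H$ consists of the decoys and all $h_{\phi,t}$ for which $\phi$ satisfies $\Psi$. It is described by $\Psi$, $a$ and the labels.

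*The learner.* We first show that the convex hull of $\mathcal H_0$ contains every $u\in[-1,1]^N$ with $\|u\|^2\le q$. Cut the coordinates greedily into maximal intervals on which $u$ has squared norm at most one. Two consecutive intervals together have squared norm greater than one, so there are at most $2q$ intervals. The convex hull of $G$ contains the Euclidean unit ball, so on each interval $u$ is an average of members of $G$. Choosing these members independently expresses $u$ as an average of decoys.

Given $w$, the learner finds the best decoy by dynamic programming. If $w$ has at most $q$ nonzero entries, this decoy attains $\|w\|_1$ and is optimal.

Otherwise, let $u$ be $w/\tau$ with its entries clipped to $[-1,1]$, where $\tau$ is the least integer power of two for which $\|u\|^2\le q$. Halving $\tau$ multiplies $\|u\|^2$ by at most four, so $\|u\|^2>q/4$. The vector $w-\tau u$ is nonzero only where $u=\pm1$, and there it has the sign of $u$. Hence every sign vector $h$ satisfies

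$$
w\cdot(h-u)\le\tau\,u\cdot(h-u).
$$

The best decoy attains at least $w\cdot u$. So any $h_{\phi,t}$ that is strictly better satisfies

$$
u\cdot h_{\phi,t}>\|u\|^2>2b\sqrt n\,\|u\|.
$$

For each $t$ the learner computes

$$
U(\alpha,\beta)=a_{(\alpha,\beta),t}\sum_{x:\,y(x)=(\alpha,\beta)}u_x,\qquad
\omega(\alpha,\gamma)=\max\Big\{0,\sum_\beta U(\alpha,\beta)(-1)^{\operatorname{Tr}(\beta\gamma)}\Big\}.
$$

Parseval's identity and the Cauchy–Schwarz inequality give $\sum\omega^2\le b\sum U^2\le b^2\|u\|^2$. Also $\sum_\alpha\omega(\alpha,\phi(\alpha))\ge u\cdot h_{\phi,t}$. Thus every $h_{\phi,t}$ that beats the decoys satisfies Eq. (8). The learner lists these polynomials, keeps those that encode satisfying assignments, and returns the best of the resulting hypotheses and the best decoy. It is exact and runs in polynomial time.

*The two cases.* If $\phi$ satisfies $\Psi$, each $h_{\phi,t}$ is constant on every class. The resulting code is $a$ with some rows negated, so its distance is at least $l_0/4$. This is case (a).

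If $\Psi$ is unsatisfiable, then $\mathcal H=\mathcal H_0$. For $l$ fixed decoys, the predictions are determined by the signs of $N\binom k2$ linear forms in the $kl$ entries of the matrix. These forms have at most $(Nk^2)^{kl}$ sign patterns, zeros included. For $l=\lfloor k^{1/2-\delta}\rfloor\le b/(1200n)$, the number of multiclass classifiers is therefore at most

$$
\big((2N^2)^{2q}(Nk^2)^k\big)^l\le N^{99nkl}\le k^{N/8}.
$$

Shorter codes are included by adding zero columns.

Fix one such classifier and a set of $N/2$ points, and reveal their labels one at a time. Each agrees with the prediction with conditional probability at most $b/(N/2)=2/k$. Hence the classifier has accuracy at least $1/2$ with probability at most $2^N(2/k)^{N/2}\le k^{-N/4}$. By a union bound, case (b) holds with probability at least $1-k^{-N/8}$. ∎

## 7 Conclusions and future research

We studied the joint design of an output code and its binary classifiers. On linearly separable samples, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best length that an efficient designer can guarantee has exponent two in the number of classes, even when logarithmic length is possible. Kernels of fixed degree and general decoders do not change this. Any worst-case guarantee of a substantially shorter code must therefore assume more than its existence.

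Several questions remain open. The separable code in Theorem 2 contains a small fraction of zeros, and we do not know whether the quadratic bound holds for halfspaces when zeros are forbidden. We also do not know whether the accuracy $1/2$ for separable codes can be lowered. The exponent $1/2$ in Theorem 10 comes from the list decoder and may not be optimal. Finally, our samples have inverse polynomial margins, and it would be useful to know how large the margins must be before short codes can be designed efficiently.
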